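# SHARP ROUNDING THRESHOLDS FOR GRAPH CLUSTERING VIA SMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Converse theorems for convex graph clustering show that the planted clustering is not the minimizer. They leave open whether the clusters can still be read from the minimizer. We answer this for programs that add a smooth, strongly convex entrywise loss to a smooth, strictly convex, Lipschitz spectral penalty. Rounding means one spectral filter followed by one entrywise map. The setting is a dense block model with a cluster of size of order $\sqrt n$, other clusters of size $o(n)$, and a positive fraction of outliers.

For every such program we find the exact rounding threshold. It can lie below the spectral threshold. However, no such program reveals a cluster smaller than $3/8$ of the spectral threshold, and $3/8$ is the best constant valid for all models. For small background density, suitable smoothings of the low-rank plus sparse program reveal clusters on which that program is known to be inexact for every regularization parameter. Unsmoothed minimizers are not covered.

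**Index Terms**: Graph clustering, convex optimization, rounding, outlier eigenvalues, thresholds.

## 1. INTRODUCTION

A standard way to cluster a graph with adjacency matrix $A$ is to solve

$$\text{minimize}\quad \|L\|_\star+\lambda\|A-L\|_1\qquad\text{subject to}\quad 0\le L_{ij}\le1. \tag{1}$$

Vinayak, Oymak and Hassibi [1] analyzed Program 1 for clusters of sizes $n_l$ and densities $p_l>1/2$ in a background of density $q<1/2$. For small clusters, they showed that it returns the planted clustering, for suitable $\lambda$, if every effective density $n_l(2p_l-1)$ exceeds about $4\sqrt{q(1-q)n}$. It fails to do so, for every $\lambda$, if one effective density is below about $\sqrt{qn}$.

The theorems of [1] concern exact optimality, but its experiments round the output first, as one does in practice. This raises the question of how small a cluster can be and still be visible in a fractional minimizer. The difficulty is one of precision. A cluster of size $\sqrt n$ occupies $n$ of the $n^2$ entries, so a description of the minimizer up to vanishing relative error says nothing about it.

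We compute the change in the minimizer caused by one cluster, for the smooth programs and the model of Section 2. The cluster acts on the spectrum as a rank-one spike, whose strength $\theta$ solves a scalar equation. Rounding succeeds exactly when $|\theta|>1$. This is a transition of Baik–Ben Arous–Péché type [2, 3] for the solution of a convex program.

Our second contribution is to optimize over the program. Some smooth convex program always beats the spectral threshold. None gains a factor of $8/3$ in cluster size, and this factor is approached for cliques as $q\to0$.

Like [1], the converses of Chen and Xu [4], who speak of a spectral barrier, and of Hajek, Wu and Xu [5] concern exactness. Feige and Krauthgamer [6] find cliques of size $C\sqrt n$ with the Lovász program, whose value on $G(n,1/2)$ is $(1+o(1))\sqrt n$ by Potechin and Xu [7]. Fractional solutions have been studied mainly for communities of linear size [8–10]. We know of no earlier exact rounding threshold at cluster size $\sqrt n$.

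Among nonconvex methods, nonlinear Laplacians reach about $0.76$ of the spectral threshold in a Gaussian model [11], and message passing reaches $1/\sqrt e\approx0.61$ [12]. Any constant can be reached in a larger polynomial time [13, 14]. The bound $3/8$ is thus a limit of the convex method, in the spirit of [15] for regression.

The proofs use graph matrices [16] and diagram expansions as in [17]. The link between concatenated graph matrices and Chebyshev polynomials is central to [7]. Our background equations and iteration are of the type used in vector approximate message passing [18], and studying a minimizer through an iteration follows [19]. The new ingredient is a calculus that follows the planted perturbation, at its own scale, through to the exact minimizer.

Sections 2 and 3 give the model and results, and Section 4 treats two examples. Sections 7 and 8 contain the proofs.

## 2. MODEL

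**Definition 1 (Labelled block model).** Fix a finite set of labels and a distribution $Q$ that charges all of them. Let $\mathcal C_1,\dots,\mathcal C_K\subset[n]$ be disjoint, with sizes $n_l$. The remaining vertices are *outliers*. The labels $A_{ij}=A_{ji}$, $i<j$, are independent, with law $P_l$ inside $\mathcal C_l$ and law $Q$ elsewhere.

Binary labels give the model of [1]. Further labels can encode weights or unobserved pairs. We study one cluster $\mathcal C=\mathcal C_1$, of size $k$, with a fixed law $P\ne Q$. Throughout, we assume that

$$k^2/n\to x\in(0,\infty),\qquad \sum_l n_l^2=o(n^2),\qquad \#\{\text{outliers}\}=\Omega(n).$$

Put $y=\sum_a(P(a)-Q(a))^2/Q(a)$, which is $(p-q)^2/(q(1-q))$ for a graph. The *spectral threshold* is $xy=1$. This is where the cluster starts to produce an outlying eigenvalue in the best entrywise transform of $A$.

**Definition 2 (Regular program).** Let $\hat L$ minimize

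$$\sum_{i\ne j}f(L_{ij},A_{ij})+n\operatorname{tr}h(L/\sqrt n) \tag{2}$$

over symmetric matrices with zero diagonal, where $f$ and $h$ do not depend on $n$. The program is *regular* if the functions $f(\cdot,a)$ and $h$ have bounded, uniformly continuous second derivatives, $\inf f''>0$, $h''>0$, and $h'$ is bounded.

With its diagonal set to zero and $\lambda\sqrt n$ fixed, Program 1 has the form (2). Here $h(t)=|t|$ and $f(t,a)=\lambda\sqrt n\,|a-t|$ on $[0,1]$. It is a limit of regular programs.

**Definition 3 (Rounding).** A *filter* $g$ is a linear function plus a bounded $C^1$ function whose derivative vanishes at infinity. Write $g[X]=\sqrt n\,g(X/\sqrt n)$, with $g$ acting on eigenvalues. The program *reveals* $\mathcal C$ if, for some filter $g$ and some continuous $\chi:\mathbb R\to[0,1]$, the average of $\chi(g[\hat L]_{ij})$ tends in probability to $1$ over the pairs in $\mathcal C$ and to $0$ over all pairs.

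## 3. MAIN RESULTS

**Theorem 1.** *In the model of Section 2:*

1. *If $\sqrt{xy}\le3/8$, no regular program reveals $\mathcal C$.*
2. *For every $r>3/8$ and all small enough $q$, some regular program reveals a clique with $\sqrt{xy}=r$ in a background of density $q$.*
3. *For every $P\neq Q$ there is an $x<1/y$ at which some regular program reveals $\mathcal C$.*

Theorem 1 follows from an exact result for each program, which needs the following definitions.

- $Z$ is standard normal, and $\xi$ has the semicircle law on $[-2,2]$.
- For $\rho,\tau>0$, the proximal maps of $\rho f(\cdot,a)$ and $\tau h$ are $\varphi(\cdot,a)=(\mathrm{id}+\rho f'(\cdot,a))^{-1}$ and $\psi=(\mathrm{id}+\tau h')^{-1}$. Put $\omega=\tau/(\rho+\tau)$.
- The *background equations*, in the unknowns $\rho,\tau,\sigma>0$, $s\ge0$ and $b,c\in\mathbb R$, are
$$\begin{aligned}\mathbb E\varphi&=c,&\mathbb E\varphi'&=\omega,&\operatorname{Var}\varphi&=\omega^2s^2+(1-\omega)^2\sigma^2,\\ \mathbb E\psi&=0,&\mathbb E\,\xi\psi&=(1-\omega)\sigma,&\mathbb E\psi^2&=\omega^2s^2+(1-\omega)^2\sigma^2.\end{aligned} \tag{3}$$
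Here $\varphi,\varphi'$ are evaluated at $(c+sZ,a)$, with $a\sim Q$ independent of $Z$, and $\psi$ is evaluated at $b+\sigma\xi$.
- The spiked semicircle law is
$$\mu_\theta(dt)=\frac{\sqrt{(4-t^2)_+}}{2\pi(1-\theta t+\theta^2)}\,dt+(1-\theta^{-2})_+\,\delta_{\theta+1/\theta}.$$
- Put $\ell(m)=\mathbb E_{a\sim P}\,\varphi(c+m+sZ,a)-c$ and $\Lambda(\theta)=\int\psi(b+\sigma t)\,\mu_\theta(dt)$. The *cluster equations* are
$$\sqrt x\,\ell(m)=\omega\sqrt x\,m+(1-\omega)\sigma\theta=\Lambda(\theta). \tag{4}$$

**Theorem 2.** *Consider a regular program in the model of Section 2. Unless all the $f(\cdot,a)$ have the same minimizer, (3) has a solution. Given any solution of (3), the system (4) has a unique solution $(m,\theta)$, and the following hold.*

1. *The empirical spectral law of $\hat L/\sqrt n$ converges weakly in probability to the law of $\psi(b+\sigma\xi)$. Its spectral measure at the vector $\mathbb 1_{\mathcal C}/\sqrt k$ converges to the image of $\mu_\theta$ under $t\mapsto\psi(b+\sigma t)$. A random entry of $\hat L$ inside $\mathcal C$ converges in law to $\varphi(c+m+sZ,a)$ with $a\sim P$.*
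2. *If $|\theta|>1$, the program reveals $\mathcal C$. Moreover, the procedure of Section 7.5, started from two given members of $\mathcal C$, returns exactly $\mathcal C$ with probability tending to one.*
3. *If $|\theta|\le1$, the program does not reveal $\mathcal C$. In fact, if the average of $\chi(g[\hat L]_{ij})$ over all pairs tends to $0$, so does its average over $\mathcal C$.*

### 3.1. Sharp Performance Bounds

The parameter $\theta$ plays for rounding the role that the effective density plays for exactness. The normalized cluster indicator has weight $(1-\theta^{-2})_+$ on the eigenvectors outside the bulk. We will see that $\theta>1$ is equivalent to the explicit inequality

$$\sqrt x\,\ell(m_1)>\Lambda(1),\qquad m_1=\frac{\Lambda(1)-(1-\omega)\sigma}{\omega\sqrt x}. \tag{5}$$

The case $\theta<-1$ corresponds to replacing $L$ by $-L$.

## 4. EXAMPLES

A *smoothing* of a convex program of the form (2) is a sequence of regular programs whose proximal maps converge pointwise to its own. Each member is held fixed as $n\to\infty$.

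Besides Program 1, we consider the Lovász program with constant diagonal. It maximizes $\sum L_{ij}$ subject to $L\succeq-\sqrt nI$, with $L$ vanishing on the diagonal and on non-edges. Put $w(t)=(4-t^2)^{3/2}/(6\pi)$, a probability density on $[-2,2]$.

**Theorem 3.** *Consider the model of Section 2 with binary labels, cluster density $p$ and background density $q$.*

1. *Fix $p\in(0,1]$ and $r>1/p-1/4$. For all small enough $q$, Program 1 with a suitable $\lambda$ has a smoothing whose members reveal a cluster of size $k\sim r\sqrt{qn}$. Here $\lambda\sqrt{qn}\to8/(3\pi)$ as $q\to0$.*
2. *Let $p=1$, and define $t_0$ by $\int_{-2}^{t_0}w=q$. The Lovász program has a smoothing whose members reveal the clique if*
$$\sqrt x>\kappa(q):=\frac{\int_{-2}^{t_0}\frac{3}{4-2t}\,w(t)\,dt}{\sqrt{\mathbb E(t_0-\xi)_+\ \mathbb E(\xi-t_0)_+}}.$$
*We have $\kappa(1/2)=3\pi/8-1/2\approx0.678$, and $\kappa(q)\sim\frac38\sqrt q$ as $q\to0$.*

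The table lists clique sizes for small $q$, in units of $\sqrt{qn}$.

| Statement | Size |
|---|---|
| Program 1 is exact above [1] | $4$ |
| Program 1 is never exact below [1] | $1$ |
| Spectral threshold | $1$ |
| Smoothed Program 1, rounded | $3/4$ |
| Message passing [12] | $1/\sqrt e$ |
| Best regular program, rounded | $3/8$ |

## 5. DISCUSSION AND CONCLUSION

Exactness and recoverability by rounding are different transitions, and for regular programs the second is determined by (3) and (4). Three questions remain open. The first is whether unsmoothed minimizers have the same thresholds, since our proof lets $n\to\infty$ before the smoothing is removed. The second is whether the assumption on outliers can be dropped. The third is the best program for a given pair $(P,Q)$, which (5) reduces to an optimization over functions of one variable.

## 7. PROOFS FOR SUCCESS

**Notation.** Let $O$ be the union of $\mathcal C$ and the outliers. Since $\hat L$ is equivariant under relabelling vertices, we may take $\mathcal C$ to be a uniform $k$-subset of $O$. Let $A^\circ$ have i.i.d. labels from $Q$, and obtain $B$ from it by redrawing the labels inside the other clusters. The *background* $(A^\circ,B)$ is independent of $\mathcal C$. *Planting* replaces the labels inside $\mathcal C$ by fresh draws from $P$, the same in both matrices. It turns $B$ into $A$.

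For a matrix $X$ computed from the background, $X'$ is its value after planting, and $\Delta X=X'-X$. Put

$$|\!|\!|X|\!|\!|_n^2=\frac{\mathbb E\|X\|_F^2}{n^2}+\frac{\mathbb E\|\Delta X\|_F^2}{n}.$$

The limits of the two corresponding bilinear forms, when they exist, are $\langle\cdot,\cdot\rangle_0$ and $\langle\cdot,\cdot\rangle_1$, with seminorms $|\cdot|_0$ and $|\cdot|_1$.

We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, $X\star Y=XY/\sqrt n$, and $\|\cdot\|_p$ for the $L^p$ norm given $\mathcal C$. Let $\partial g(s,t)=(g(s)-g(t))/(s-t)$, with $\partial g(t,t)=g'(t)$. If $X,Y$ are symmetric, $Xu=su$ and $Yv=tv$, then

$$u^T(g(X)-g(Y))v=\partial g(s,t)\,u^T(X-Y)v. \tag{6}$$

In particular, a Lipschitz function acts on matrices with the same Lipschitz constant in Frobenius norm.

### 7.1. Networks

Let $1,e_1,\dots,e_d$ be an orthonormal basis of $L^2(Q)$. A *diagram* $\alpha$ is a simple graph with edges coloured by $1,\dots,d$, with one or two ordered terminals, and with $v(\alpha)$ internal vertices, none isolated. Isomorphisms preserve colours and terminals. For $i\neq j$ put

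$$M^\alpha_{ij}=n^{-v(\alpha)/2}\sum_\pi\prod_{uv\in\alpha}e_{\mathrm{col}(uv)}(A^\circ_{\pi(u)\pi(v)}),\qquad m_\alpha=x^{v(\alpha)/2}\prod_{uv\in\alpha}\mathbb E_Pe_{\mathrm{col}(uv)}.$$

The sum is over injections $\pi$ into $[n]$ that send the terminals to $i,j$, and the diagonal is zero. A diagram with one terminal gives a vector in the same way. Swapping the terminals gives $\alpha^T$.

A *network* is a diagram built from single edges by series and parallel composition. Every edge of a network lies on a path between its terminals, so deleting one terminal leaves it connected.

Call a network *series* if an internal vertex separates its terminals, and *parallel* otherwise. Every network is uniquely a string $\beta_1\cdots\beta_r$ of parallel networks. A series network has connected interior. A parallel network other than a single edge has two internally disjoint paths between its terminals.

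**Counting principle.** Expand the expectation of a product of entries of $M^\alpha$, $(M^\alpha)'$ or $\Delta M^\alpha$ with fixed common terminals. Each term places one *copy* of each diagram in $[n]$. It vanishes unless both of the following hold.

- (R1) Every edge of a copy that is not inside $\mathcal C$ is shared with another copy.
- (R2) Every copy coming from a factor $\Delta M^\alpha$ has an edge inside $\mathcal C$.

For a non-terminal vertex $z$ used by $N(z)\ge1$ copies, define its *excess* as $N(z)+\mathbb 1\{z\in\mathcal C\}-2$. By (R1) it is nonnegative. A *pattern* records which vertices coincide and which lie in $\mathcal C$. Since $k\sim\sqrt{xn}$, a pattern of total excess $e$ contributes $(\text{const}+o(1))\,n^{-e/2}$.

**Lemma 1.** *For every fixed $p$:*

*(a) The entries of $M^\alpha$ and $(M^\alpha)'$ are $O(1)$ in $L^p$.*

*(b) Suppose $\alpha$ is rooted, meaning that every component contains a terminal. If no terminal is sent into $\mathcal C$, the entry of $\Delta M^\alpha$ is $O(n^{-1/4})$ in $L^p$.*

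*(c) If $\alpha$ is a network and $r$ of the vertices $i,j$ lie outside $\mathcal C$, then $\|\Delta M^\alpha_{ij}\|_p=O(n^{-r/4})$.*

*(d) For distinct series networks $\zeta$, the entries $M^\zeta_{ij}$ converge jointly in moments to independent $N(0,|\mathrm{Aut}\,\zeta|)$ variables. They are independent of the label of $ij$. For $i,j\in\mathcal C$, $\Delta M^\zeta_{ij}\to m_\zeta$ in $L^2$.*

*(e) For a network $\alpha$, the average of $(M^\alpha)'$ over the pairs in $\mathcal C$ tends to $m_\alpha$ in $L^2$.*

*Proof.* Take $p$ even. Part (a) holds because excesses are nonnegative.

For (b), walk in each copy from a terminal towards an edge inside $\mathcal C$, and stop at the first vertex $z\in\mathcal C$. The last edge walked is shared, so $z$ has excess $N(z)-1\ge N(z)/2$. The total excess is therefore at least $p/2$. For (c), use a path between the terminals through that edge, and walk from each of its ends that lies outside $\mathcal C$. The stopping vertices in a copy are distinct, so the total excess is at least $pr/2$.

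For (d), only excess zero matters. Before planting, every edge must be shared, and every internal vertex lies in exactly two copies. Interiors are connected, so the copies coincide in pairs, with equal colours by orthonormality. This is Wick's formula.

A copy from $\Delta M^\zeta_{ij}$ has an internal vertex in $\mathcal C$, and at excess zero all such vertices are unshared. By (R1) and connectedness, the whole copy lies in $\mathcal C$. So the first two moments tend to $m_\zeta$ and $m_\zeta^2$.

For (e), the mean tends to $m_\alpha$ by (R1). For the second moment, take two copies with disjoint terminal pairs in $\mathcal C$. Placing an internal vertex on a terminal of the other copy costs $n^{-1/2}$. At excess zero, a shared internal vertex lies outside $\mathcal C$, so its neighbours are shared too. Following a path, we would reach a shared terminal. Hence only disjoint copies contribute, and they give $m_\alpha^2$. ∎

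**Lemma 2.** *The limits $\langle\cdot,\cdot\rangle_0$ and $\langle\cdot,\cdot\rangle_1$ exist for network matrices, and:*

*(a) $\langle M^\alpha,M^{\tilde\alpha}\rangle_0=|\mathrm{Aut}\,\alpha|\,\mathbb 1\{\alpha=\tilde\alpha\}$.*

*(b) $\langle M^\beta,M^\zeta\rangle_1=x\,m_\beta m_\zeta$ if $\beta$ is parallel and $\zeta$ is series.*

*(c) $|M^\alpha|_1\le C^{v(\alpha)+1}$, where $C$ depends only on the model and the maximum degree of $\alpha$.*

*Proof.* Part (a) is orthonormality. There are of order $n^{1+r/2}$ pairs with $r$ endpoints outside $\mathcal C$. By the proof of Lemma 1(c), the limit $\langle\cdot,\cdot\rangle_1$ therefore exists. Its contributing patterns have exactly two shared vertices $z_1,z_2$ in $\mathcal C$, terminals included.

For (b), the pairs inside $\mathcal C$ give $x\,m_\beta m_\zeta$ by Lemma 1(d). Suppose a pattern with a terminal outside $\mathcal C$ contributes. By (R2), $\beta$ is not a single edge, so it has two internally disjoint paths between its terminals.

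A path between the terminals that uses an edge inside $\mathcal C$ contains a segment from $z_1$ to $z_2$ inside $\mathcal C$. At most one of our two paths does so, because $z_1,z_2$ are not both terminals. By (R2), $\zeta$ also contains such a segment, and we substitute it. All other edges are shared. Thus $\zeta$ has two internally disjoint paths between its terminals, which is impossible.

For (c), there are at most $4^{v+2}(v+2)^4$ ways to choose, in both copies, the vertices in $\mathcal C$ and the vertices $z_1,z_2$. Every vertex outside $\mathcal C$ is joined by shared edges to a terminal, to $z_1$ or to $z_2$. Exploring along these edges, the number of choices for each partner is at most the maximum degree. Each pattern contributes at most $C^{v+1}$. ∎

The next lemma shows that the perturbation cannot concentrate on a small subspace determined by the background.

**Lemma 3.** *Let $\alpha$ be a network and $D=\Delta M^\alpha$.*

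*(a) $\mathbb E\|D\|_F^{2p}=O(n^p)$ and $\mathbb E\|M^\alpha\|^{2p}=O(n^{p+1})$ for every positive integer $p$.*

*(b) For every complex matrix $W$ determined by the background,*
$$\mathbb E\|WD\|_F^2+\mathbb E\|DW\|_F^2\le C\sqrt n\,\big(\mathbb E\|W\|^2\|W\|_F^2\big)^{1/2}.$$

*Proof.* (a) The first bound follows from Lemma 1(c) and Minkowski's inequality. For the second, follow [16]. Assign to each element of $[n]$ a random vertex of $\alpha$ as its type. By Jensen's inequality it suffices to treat injections that respect fixed types.

Fix a path of length $l$ between the terminals. In a nonzero term of $\mathbb E\operatorname{tr}(MM^T)^p$, its copies form a closed walk that uses each edge at least twice. This walk visits at most $pl+1$ vertices. Each of the other $v-l+1$ vertices of $\alpha$ takes at most $p$ values. After normalization the total is $O(n^{p+1})$.

(b) Let $\Gamma=\mathbb E[DD^T\mid\text{background}]$. By Cauchy–Schwarz and transposition, it suffices to show $\mathbb E\|\Gamma\|_F^2=O(n)$. This quantity equals $\mathbb E\operatorname{tr}(D_1D_1^TD_2D_2^T)$, for two independent plantings on random sets $S_1,S_2$.

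Each term has four copies $1,1',2',2$ in cyclic order, and consecutive copies share a terminal. Rules (R1) and (R2) hold with each copy's own planted set. Now all vertices are summed over. Let $c(z)$ count the planted sets containing $z$. A pattern contributes $O(n^{4-e/2})$, where $e=\sum_z(N(z)+c(z)-2)$ has nonnegative summands. We need $e\ge6$.

Let $T=\sum_z(N(z)-2)_+$, and let $c_i$ count the shared vertices in $S_i$. Then $e\ge T+c_1+c_2$. Walking from both terminals as in Lemma 1 shows that each copy contains two shared vertices of its own planted set. So $c_1,c_2\ge2$, which settles the case $T\ge2$.

If $T\le1$, some copy, say $2'$, has no vertex with $N\ge3$. Walk in $1'$ from the terminal it shares with $2'$ until reaching $S_1$. By (R1), every vertex visited lies in exactly the copies $1'$ and $2'$. The last one is a shared vertex of $S_1$ outside copy $1$, so $c_1\ge3$. This settles $T=1$. If $T=0$, then also $c_2\ge3$ by symmetry. ∎

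Call $E$ *small* if $|\!|\!|E|\!|\!|_n=O(n^{-\epsilon})$ for some $\epsilon>0$. Call $E$ a *remainder* if, in every $L^p$, the entries of $E$ and $E'$ are $O(n^{-1/2})$, and $\Delta E_{ij}=O(n^{-3/4})$ for $i,j\notin\mathcal C$. Remainders are small. By Lemma 1, their entrywise products with network matrices are again remainders.

**Lemma 4.** *(a) For networks, $M^\alpha\circ M^{\tilde\alpha}$ is the sum of $\langle M^\alpha,M^{\tilde\alpha}\rangle_0(J-I)$, a fixed linear combination of network matrices, and a remainder.*

*(b) For parallel networks $\beta,\beta_1,\dots,\beta_r$,*
$$M^\beta\star M^{\beta_1\cdots\beta_r}=M^{\beta\beta_1\cdots\beta_r}+\mathbb 1\{\beta_1=\beta^T\}\,|\mathrm{Aut}\,\beta|\,M^{\beta_2\cdots\beta_r}+\text{small},$$
*where the empty string stands for $\sqrt nI$.*

*Proof.* Expand an off-diagonal entry according to which further vertices of the two factors coincide. Call these vertices *junctions*. In (b), the middle vertex $o$ is also a junction. Expand each doubled edge in the basis $1,e_1,\dots,e_d$, where the constant term deletes the edge. Only junctions can become isolated internal vertices, and summing out each of them gives a factor $n+O(1)$.

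Call the other junctions *live*, and let $t$ be their number. Counting powers of $n$, the resulting diagram has coefficient $(\text{const}+O(1/n))\,n^{-t/2}$ in (a), and $(\text{const}+O(1/n))\,n^{(1-t)/2}$ in (b).

A component with no terminal contains two live junctions. This is clear if all its vertices are junctions. Otherwise, take a path between the terminals of one factor through a non-junction vertex of the component, and follow it in both directions to the first junctions.

In (a), the terms with $t=1$ are therefore rooted, and all terms with $t\ge1$ are remainders by Lemma 1. If $t=0$, the junctions form whole components of both interiors, and these cancel. What is left is a network or has no edges. Taking expectations identifies the coefficient of $J-I$.

In (b), the first junction on any path in $\beta$ from the left terminal to $o$ is live and connected to that terminal. So $t\ge1$, the terms with $t=2$ are rooted, and all terms with $t\ge2$ are remainders. Suppose there is just one live junction $z$.

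- If $z=o$, the other junctions are isolated, so their neighbours are junctions. Since $\beta-o$ is connected and contains the left terminal, there are no other junctions. This gives the first term.
- If $z\ne o$, then $z$ lies on every path between the terminals of $\beta$. As $\beta$ is parallel, $z$ is its left terminal. Since $\beta-z$ is connected, all of $\beta$ cancels. It cancels against a part of the second factor that is attached to the rest only at $z$, and this part must be $\beta_1=\beta^T$. This gives the second term when $r\ge2$.

Finally, with $\alpha=\beta_1\cdots\beta_r$, the diagonal entry is $n^{-1/2}\sum_l(M^\beta\circ M^{\alpha^T})_{il}$. By (a) and Lemma 1, it equals $\sqrt n\,\langle M^\beta,M^{\alpha^T}\rangle_0$ plus an error that is $O(1)$ in $L^p$. For $i\notin\mathcal C$, planting changes this error by $O(n^{-1/4})$. So the diagonal error is small. ∎

### 7.2. Continuity of Entrywise and Spectral Maps

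Let $\mathcal H$ consist of all sequences of pairs $(X,X')$ of random matrices, with $X$ determined by the background and $|\!|\!|X|\!|\!|_n$ bounded. The second matrix is now arbitrary. Put $|\!|\!|X|\!|\!|=\limsup|\!|\!|X|\!|\!|_n$, and identify elements at distance zero. As a quotient of bounded sequences by null sequences, $\mathcal H$ is complete.

Let $\mathcal K$ be the closed span of $J$, $\sqrt nI$ and the network matrices. By Lemma 2 it is a Hilbert space, with $|\!|\!|X|\!|\!|^2=|X|_0^2+|X|_1^2$. Let $\mathcal P$ and $\mathcal S$ be the symmetric parts of the closed spans of the parallel and the series matrices. Their elements have representatives with zero diagonal. Note that $I=0$ in $\mathcal H$.

Since $X$ is independent of $\mathcal C$ and $|O|=\Omega(n)$,

$$\mathbb E\sum_{i\ne j\in\mathcal C}(X_{ij}^2+X_{ij}'^2)\le Cn|\!|\!|X|\!|\!|_n^2,\qquad \mathbb E\sum_{i\in\mathcal C,\ j\in[n]}X_{ij}'^2\le \frac{Ck}n\,\mathbb E\|X\|_F^2+2\,\mathbb E\|\Delta X\|_F^2. \tag{7}$$

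By (7) and Lemma 1(e), for $X\in\mathcal K$ the average of $X'$ over the pairs in $\mathcal C$ converges in $L^2$ to a constant $\operatorname{av}(X)$. This is a continuous linear functional. Lemma 2 gives

$$\langle X,Y\rangle_0=0,\qquad\langle X,Y\rangle_1=x\operatorname{av}(X)\operatorname{av}(Y)\qquad(X\in\mathcal P,\ Y\in\mathcal S). \tag{8}$$

Below, $F(t,a)$ has a bounded, uniformly continuous derivative in $t$. We write $F(Y)$ for the pair with zero diagonal and entries $F(Y_{ij},B_{ij})$ and $F(Y'_{ij},A_{ij})$. Filters also act on both members of a pair.

**Lemma 5.** *The maps $Y\mapsto F(Y)$ and $Y\mapsto g[Y]$ on symmetric elements of $\mathcal H$ are continuous at every point $Y\in\mathcal K$. At such a point, $F(Y)$ is unchanged if $A^\circ$ is used in place of $B$. If $g$ is bounded, then $g[Y+cJ]=g[Y]$.*

*Proof.* Let $\tilde Y\to Y$. Choose a finite combination $Y_0$ of the generators within $\epsilon$ of $Y$, and put $D=\Delta Y_0$. By the Lipschitz property, replacing both $\Delta Y$ and $\Delta\tilde Y$ by $D$ costs $O(\epsilon)$ in the limit. So assume both equal $D$.

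*Entrywise maps.* Compare $F(\tilde Y)$ with labels $B$ to $F(Y)$ with labels $A^\circ$. Before planting, their entries differ by at most
$$C|\tilde Y_{ij}-Y_{ij}|+C(1+|Y_{ij}|)\,\mathbb 1\{B_{ij}\ne A^\circ_{ij}\}.$$
The labels differ on $o(n^2)$ pairs, and $Y$ is a limit of matrices with bounded fourth moments. So this difference is negligible. Inside $\mathcal C$ the labels agree, and (7) controls the increments.

On the other pairs, the increments differ by at most $|D_{ij}|u_{ij}$. Here $u_{ij}$ is the modulus of continuity of $F'$ at $|\tilde Y_{ij}-Y_{ij}|$, plus $C\mathbb 1\{B_{ij}\ne A^\circ_{ij}\}$. It is bounded and independent of $\mathcal C$. Cauchy–Schwarz and Lemma 1(c), averaged over $\mathcal C$, give
$$\mathbb ED_{ij}^2u_{ij}^2\le(C/n)(\mathbb Eu_{ij}^4)^{1/2}.$$
The average of $\mathbb Eu_{ij}^4$ over pairs tends to zero, which proves the claim.

*Spectral maps.* Continuity before planting is the Lipschitz property. The functions $(t-z)^{-2}$, $z\notin\mathbb R$, span a dense subspace of $C_0(\mathbb R)$. So for the increments it suffices, by (6), to treat $g(t)=(t-z)^{-1}$.

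Let $G,\tilde G$ be the resolvents of $Y/\sqrt n$ and $\tilde Y/\sqrt n$. Put $W=G-\tilde G$ and $\bar D=D/\sqrt n$. The resolvent identity gives
$$G'-\tilde G'=(I-G'\bar D)\,W\,(I-\bar D\tilde G').$$
Hence
$$\|\Delta G-\Delta\tilde G\|_F\le C(1+\|\bar D\|)\,(\|\bar DW\|_F+\|W\bar D\|_F).$$
Now $\|W\|\le C$ and $\limsup_n\mathbb E\|W\|_F^2/n\to0$. By Lemma 3, the right side tends to zero in probability. The left side is at most $C\|\bar D\|_F$, which has bounded moments, so it tends to zero in $L^2$.

If $\tilde Y=Y+cJ$, then $W$ has rank at most one, and the same argument handles the increments. Before planting, split a bounded $g$ into a compactly supported part and a bounded part vanishing on $[-T,T]$. The first is a uniform limit of combinations of resolvents. The second sees only an expected fraction $O(T^{-2})$ of the eigenvalues. Let $T\to\infty$. ∎

### 7.3. Computing the Two Maps

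**Lemma 6.** *Let $Y\in\mathcal S$, $s=|Y|_0$ and $m=\operatorname{av}(Y)$. The law of $(A_{ij},Y'_{ij})$ tends to $Q\otimes N(0,s^2)$ for a random pair, and to $P\otimes N(m,s^2)$ for a random pair in $\mathcal C$, together with second moments. Moreover,*
$$F(Y)-(\mathbb EF)J-(\mathbb EF')Y\in\mathcal P,$$
*where $F$ and $F'$ are evaluated at $(sZ,a)$ with $a\sim Q$.*

*Proof.* By (7) and Lemma 5, we may take $Y$ to be a nonzero finite combination, so that $s>0$. The limit laws are then Lemma 1(d).

If $F$ is a polynomial in $t$, Lemma 4(a) writes $F(Y)$, with labels $A^\circ$, as a combination of $J$ and network matrices. Gaussian integration by parts gives $\langle F(Y),M^\zeta\rangle_0=\mathbb EF'\cdot\langle Y,M^\zeta\rangle_0$ for every series network $\zeta$. By Lemma 2(a), this proves the claim for polynomials.

Let $H$ be $C^1$ in $t$, with $H$ and $H'$ of polynomial growth. For pairs not inside $\mathcal C$,
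$$|\Delta H(Y)_{ij}|\le|\Delta Y_{ij}|\int_0^1|H'(Y_{ij}+u\Delta Y_{ij},A^\circ_{ij})|\,du.$$
Inside $\mathcal C$, the limit law has a square-integrable density with respect to $Q\otimes N(0,s^2)$. So Lemma 1 and Cauchy–Schwarz give $|\!|\!|H(Y)|\!|\!|\le C(\mathbb EH^4+\mathbb EH'^4)^{1/4}$. Polynomials are dense in this Gaussian Sobolev norm, and the general case follows. ∎

Let $U_0=1$, $U_1=t$ and $U_{r+1}=tU_r-U_{r-1}$ be the Chebyshev polynomials, which are orthonormal for $\xi$. We use two identities:

$$\int U_r\,d\mu_\theta=\theta^r,\qquad\frac d{d\theta}\int g\,d\mu_\theta=\iint\partial g\,d\mu_\theta\,d\mu_\theta\quad(g\in C^1). \tag{9}$$

For $|\theta|<1$, the first follows from $\sum_r\theta^rU_r=(1-\theta t+\theta^2)^{-1}$. For $|\theta|>1$, the density contributes $\theta^{-r-2}$ and the atom contributes $\theta^r-\theta^{-r-2}$. The case $|\theta|=1$ is a limit. The second identity follows from $\partial U_r(s,t)=\sum_{j<r}U_j(s)U_{r-1-j}(t)$ and polynomial approximation.

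**Lemma 7.** *Let $X\in\mathcal P$, $\sigma=|X|_0>0$ and $\theta=\sqrt x\operatorname{av}(X)/\sigma$. For a filter $g$, put $g_0=\mathbb Eg(\sigma\xi)$ and $g_1=\mathbb E\,\xi g(\sigma\xi)/\sigma$. Then*
$$g[X]=g_0\sqrt nI+g_1X+Y_g\quad\text{with }Y_g\in\mathcal S,$$
$$|g[X]|_0^2=\mathbb Eg(\sigma\xi)^2,\qquad g_0+\sqrt x\operatorname{av}(g[X])=\int g(\sigma t)\,\mu_\theta(dt).$$

*Proof.* By Lemma 5 and scaling, take a finite sum $X=\sum c_\beta M^\beta$ with $\sigma=1$. Put $X^{(r)}=\sum c_{\beta_1}\cdots c_{\beta_r}M^{\beta_1\cdots\beta_r}$. Lemma 4(b) gives
$$X\star X^{(r)}=X^{(r+1)}+X^{(r-1)}+\text{small}.$$

We claim that $E_r=U_r[X]-X^{(r)}$ is small. By induction, it suffices to show that $X\star E_r$ is small whenever $E_r$ is. All these matrices are bounded by a power of $n$. By Lemma 3(a), for each $\epsilon>0$ the operator norms of $X,X',E_r$ are at most $n^{1/2+\epsilon}$, except with probability smaller than every power of $n$. This handles $X\star E_r$ before planting, and the first term of
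$$\Delta(X\star E_r)=X'\star\Delta E_r+\Delta X\star E_r.$$
Lemma 3(b) with $W=E_r$ handles the second term.

Thus $U_r[X]=X^{(r)}$ in $\mathcal H$. These elements are orthonormal for $\langle\cdot,\cdot\rangle_0$ and lie in $\mathcal S$ for $r\ge2$. Also $\sqrt x\operatorname{av}(X^{(r)})=\theta^r$ for $r\ge1$. With (9), this proves the lemma for polynomials. In particular, the expected spectral law of $X/\sqrt n$ converges in moments to the semicircle law.

By (6), there are measures $\nu_n$ on $\mathbb R^2$, of bounded mass, such that $\mathbb E\|\Delta g[X]\|_F^2/n=\int(\partial g)^2d\nu_n$ for all $g$. For $g(t)=t^r$, Lemma 2(c) bounds the limit by $C^r$. For odd $r$, this $g$ satisfies $\partial g(s,t)\ge(s^{r-1}+t^{r-1})/2$. Hence there is $T\geq 3$ such that every function of polynomial growth has vanishing $\nu_n$-integral outside $[-T,T]^2$.

Polynomials that approximate $g$ in $C^1[-T,T]$ therefore approximate $g[X]$ in $\mathcal H$. Taking $T$ large enough to cover the support of $\mu_\theta$ finishes the proof. ∎

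### 7.4. Constructing the Minimizer

**Lemma 8.** *The existence and uniqueness statements of Theorem 2 hold, and $\theta>1$ is equivalent to (5).*

*Proof.* Consider the convex problem
$$\text{minimize}\quad\mathbb Ef(c+\alpha Z+U,a)+\mathbb Eh(\beta\xi+V)\qquad\text{subject to}\quad\|U\|_2\le\beta,\ \ \|V\|_2\le\alpha.$$
Here $c,\alpha,\beta$ are scalars, $U=U(Z,a)$ is orthogonal to $1$ and $Z$, and $V=V(\xi)$ is orthogonal to $1$ and $\xi$. The second term is at least $h(0)$, so strong convexity of $f$ bounds $c,\alpha,U,V$ on sublevel sets. Since $h$ is Lipschitz and not affine, $\beta$ is bounded too. Hence a minimizer exists.

At the minimizer, let $L_1,L_2$ be the arguments of $f,h$. Optimality in $c$ gives $\mathbb Ef'(L_1,a)=0$. Decompose orthogonally
$$f'(L_1,a)=\alpha'Z+G,\qquad h'(L_2)=\text{const}+\beta'\xi+H.$$
The two constraints are self-dual cones, so optimality gives
$$\|G\|_2\le\beta',\quad\beta\beta'+\mathbb EUG=0,\qquad\|H\|_2\le\alpha',\quad\alpha\alpha'+\mathbb EVH=0.$$
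In particular, $\operatorname{Cov}(L_2,h'(L_2))=\beta\beta'-\alpha\alpha'$.

Suppose $\beta\beta'=0$. Since $h'$ is strictly increasing, $L_2$ is constant. Then $\beta,\beta',U,V,G$ and $\alpha\alpha'$ all vanish. As $\alpha'=\alpha\,\mathbb Ef''$, we get $\alpha=\alpha'=0$. So $c$ minimizes every $f(\cdot,a)$, which is the excluded case.

Otherwise put $\rho=\beta/\beta'$. Equality in Cauchy–Schwarz gives $\rho G=-U$ and $\|U\|_2=\beta$. So $L_1=\varphi(c+sZ,a)$ with $s=\alpha+\rho\alpha'$. Put $\omega=\mathbb E\varphi'\in(0,1)$ and $\tau=\rho\omega/(1-\omega)$. Integration by parts gives $\alpha=\omega s$, and so $\alpha=\tau\alpha'$.

It follows that $\tau H=-V$ and $\|V\|_2=\alpha$, also when $s=0$. Hence $L_2=\psi(b+\sigma\xi)$ for some $b$, with $\sigma=\beta+\tau\beta'=\beta/(1-\omega)$. Both $L_1$ and $L_2$ have variance $\alpha^2+\beta^2$. This gives (3).

Now fix any solution of (3). Equations (4) read $\theta=\Theta(m)$ and $m=\Psi(\theta)$, where
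$$\Theta(m)=\frac{\sqrt x\,(\ell(m)-\omega m)}{(1-\omega)\sigma},\qquad\Psi(\theta)=\frac{\Lambda(\theta)-(1-\omega)\sigma\theta}{\omega\sqrt x}.$$
By regularity, $\varphi'$ and hence $\ell'$ take values in some $[\kappa_0,\kappa_1]\subset(0,1)$. By (9), $0\le\Lambda'\le\sigma$. So $\Theta'\Psi'$ is bounded, and it is at most
$$\max\Big\{\frac{\kappa_1-\omega}{1-\omega},\ \frac{\omega-\kappa_0}\omega\Big\}<1.$$
Thus $\Theta\circ\Psi$ has a unique fixed point. It exceeds $1$ exactly when $\Theta(\Psi(1))>1$, which is (5). ∎

**Lemma 9.** *There are $X\in\mathcal P$ and $Y\in\mathcal S$ with $|X|_0=\sigma$, $|Y|_0=s$, $\sqrt x\operatorname{av}(X)=\sigma\theta$ and $\operatorname{av}(Y)=m$, such that*
$$\varphi(cJ+Y)-cJ=\omega Y+(1-\omega)X=\psi[b\sqrt nI+X]. \tag{10}$$

*Proof.* For $Y\in\mathcal S$ with $|Y|_0=s$, define $X$ by the first equality in (10). Then define $\mathsf TY$ by
$$\omega\,\mathsf TY+(1-\omega)X=\psi[b\sqrt nI+X].$$
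By (3) and Lemmas 6 and 7, $X\in\mathcal P$ with $|X|_0=\sigma$, and $\mathsf TY\in\mathcal S$ with $|\mathsf TY|_0=s$. Also $\sqrt x\operatorname{av}(X)=\sigma\Theta(\operatorname{av}Y)$ and $\operatorname{av}(\mathsf TY)=\Psi(\Theta(\operatorname{av}Y))$. So it suffices to find a fixed point of $\mathsf T$.

*Step 1: three estimates.* Let $\delta$ denote the difference between the values at two inputs. Since $0\le\varphi'\le\kappa_1$ and $0\le\psi'\le1$, for equal labels we have, in Frobenius norm,
$$\|\omega\,\delta Y+(1-\omega)\delta X\|^2\le\kappa_1\langle\omega\,\delta Y+(1-\omega)\delta X,\ \delta Y\rangle,$$
$$\|\omega\,\delta\mathsf TY+(1-\omega)\delta X\|^2\le\langle\omega\,\delta\mathsf TY+(1-\omega)\delta X,\ \delta X\rangle.$$
If $\delta X$ is orthogonal to $\delta Y$ and $\delta\mathsf TY$, these give $\|\delta\mathsf TY\|\le\gamma\|\delta Y\|$, where $\gamma^2=(\kappa_1-\omega)/(1-\omega)<1$. We use this with (8) in three ways.

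(i) Before planting, it gives $|\mathsf TY_1-\mathsf TY_2|_0\le\gamma|Y_1-Y_2|_0$.

(ii) Suppose $|Y_1-Y_2|_0=0$ and $\operatorname{av}Y_1=\operatorname{av}Y_2$. By Lemma 5 we may choose representatives that agree before planting. Comparing them after planting gives $|\mathsf TY_1-\mathsf TY_2|_1\le\gamma|Y_1-Y_2|_1$.

(iii) Take $\delta=\Delta$. The labels now differ inside $\mathcal C$. After division by $n$, those entries contribute $O(1+(\operatorname{av}Y)^2)$, by (7) and Lemma 6. So do the cross terms, by (8). Hence $|\mathsf TY|_1\le\gamma|Y|_1+C(1+|\operatorname{av}Y|)$.

*Step 2: a bounded sequence.* Choose $\eta\in(0,1)$ so small that $(1-\eta)\mathrm{id}+\eta\,\Psi\circ\Theta$ is a contraction. Define
$$Y_{t+1}=r_t\big((1-\eta)Y_t+\eta\,\mathsf TY_t\big),$$
where $r_t$ restores $|Y_{t+1}|_0=s$, and $r_t=1$ if $s=0$. Put $d_t=|\mathsf TY_t-Y_t|_0$. Both $Y_t$ and $\mathsf TY_t$ lie on the sphere, so $r_t=1+O(d_t^2)$. Then (i) gives
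$$d_{t+1}\le(1-\eta+\eta\gamma)d_t+O(d_t^2).$$
By (i), we can make $d_0$ as small as we like, by first iterating $\mathsf T$ from any point of the sphere. Then $d_t$ decays geometrically. So $Y_t$ is Cauchy for $|\cdot|_0$, $r_t\to1$, and $\operatorname{av}Y_t\to m$. By (iii), $|Y_t|_1$ stays bounded.

*Step 3: the fixed point.* Let $Y_\infty\in\mathcal S$ be a weak limit point of $Y_t$. By weak lower semicontinuity, $|Y_t-Y_\infty|_0\to0$. Hence $|\mathsf TY_\infty-Y_\infty|_0=0$, and also $\operatorname{av}Y_\infty=m$. The set
$$\{Y\in\mathcal S:\ |Y-Y_\infty|_0=0,\ \operatorname{av}Y=m\}$$
is nonempty, closed and invariant under $\mathsf T$. By (ii), $\mathsf T$ is a contraction on it. ∎

**Lemma 10.** *The pair of exact minimizers $(\hat L(B),\hat L(A))$ equals $L=cJ+\omega Y+(1-\omega)X$ in $\mathcal H$.*

*Proof.* Choose a symmetric representative of $L$ with zero diagonal. The gradient $\nabla(L)$ of (2) is the off-diagonal part of $f'(L)+h'[L]$. By (10), Lemma 5 and the definition of the proximal maps,
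$$f'(L)=\frac{1-\omega}\rho(Y-X),\qquad h'[L]=h'[L-cJ]=\frac b\tau\sqrt nI+\frac\omega\tau(X-Y).$$
Since $(1-\omega)/\rho=\omega/\tau$, we get $\nabla(L)=0$ in $\mathcal H$. Strong convexity then gives $\mathbb E\|L-\hat L(B)\|_F^2=o(n^2)$.

So the pair $\tilde L=(\hat L(B),\ \hat L(B)+\Delta L)$ equals $L$ in $\mathcal H$. By Lemma 5, $\nabla(\tilde L)=0$ in $\mathcal H$. Its first member is *exactly* zero, so its second member has expected squared norm $o(n)$. Strong convexity for the input $A$ now gives
$$\mathbb E\|\hat L(A)-\hat L(B)-\Delta L\|_F^2=o(n).\qquad∎$$

### 7.5. The Final Step

*Proof of Theorem 2, part 1.* For a bounded filter $g$, put $G(t)=g(\psi(b+t))$, which is again a filter. Lemmas 5 and 10 give $g[\hat L]=G[X]$. Let $u=\mathbb 1_{\mathcal C}/\sqrt k$. By Lemma 7 and (7),
$$\frac1n\operatorname{tr}g(\hat L/\sqrt n)\to\mathbb EG(\sigma\xi),\qquad u^Tg(\hat L/\sqrt n)u\to\int G(\sigma t)\,\mu_\theta(dt)$$
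in probability. The law of the entries follows from $\hat L=\varphi(cJ+Y)$ and Lemma 6. ∎

*Proof of Theorem 2, part 2.* Since $\psi$ is strictly increasing, we can choose a bounded $g$ such that $G$ vanishes on $[-2\sigma,2\sigma]$ and $G(\sigma(\theta+1/\theta))=\sqrt x/(1-\theta^{-2})$. By Lemma 7, $g[\hat L]\in\mathcal S$, with $|g[\hat L]|_0=0$ and $\operatorname{av}(g[\hat L])=1$. By Lemma 6, its entries tend in probability to $1$ on a random pair in $\mathcal C$, and to $0$ on a random pair. So the program reveals $\mathcal C$.

Exact recovery uses a projection step as in [20]. Put $\bar A_{uv}=P(A_{uv})/Q(A_{uv})-1$, with zero diagonal. This has mean $y$ under $P$ and mean $0$ under $Q$. Given distinct $i,j\in\mathcal C$:

1. Solve the program without vertex $j$, and put $N=\{v:g[\hat L]_{iv}>1/2\}$.
2. Let $\Pi$ project onto the eigenvectors of $\bar A_{N\times N}$ with eigenvalue at least $yk/2$.
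3. Put $S=\{v\in N:(\Pi\bar A_{N,j})_v>y/2\}$, and output $\{v:\sum_{u\in S}\bar A_{uv}>yk/2\}$.

All estimates below hold with probability tending to one. By (7) and symmetry within $\mathcal C$, we have $|N|=o(n)$ and $|\mathcal C\setminus N|=o(k)$.

Put $W=\bar A-\mathbb E[\bar A\mid\mathcal C]$. For a fixed set $V$, $\|W_{V\times V}\|\le C(\sqrt{|V|}+t)$ except with probability $4e^{-t^2}$ [21, Cor. 4.4.8]. A union bound over sets of size $\epsilon n$, followed by $\epsilon\to0$, gives $\|W_{N\times N}\|=o(k)$.

Up to a bounded diagonal, the mean matrix on $N$ consists of disjoint constant blocks with bounded entries. It therefore has $O(|N|/k)=o(k)$ eigenvalues above $yk/4$, and $\operatorname{rank}\Pi=o(k)$. The vector $z=\mathbb 1_{\mathcal C\cap N}$ satisfies $\|\bar A_{N\times N}z-ykz\|=o(k)\|z\|$, so $\|\Pi z-z\|^2=o(k)$.

Now $\bar A_{N,j}=yz+W_{N,j}$, and column $j$ is independent of $(N,\Pi)$. So $\|\Pi W_{N,j}\|^2$ has conditional mean $O(\operatorname{rank}\Pi)=o(k)$. Hence $|S\triangle\mathcal C|=o(k)$. By Hoeffding's inequality, $\sum_{u\in\mathcal C}\bar A_{uv}=yk\,\mathbb 1\{v\in\mathcal C\}+o(k)$ for all $v$ at once. Since $\bar A$ has bounded entries, the same holds for the sum over $S$. ∎

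### 7.6. The Examples

For Lipschitz $g$, integration by parts gives

$$\mathbb E\,\xi g(\xi)=\int_{-2}^2g'(t)\,w(t)\,dt,\qquad\int g\,d\mu_1-\mathbb Eg(\xi)=\int_{-2}^2g'(t)\,\frac3{4-2t}\,w(t)\,dt. \tag{11}$$

Indeed, at $t=2\cos\phi$ we have $\mathbb E[\xi\,\mathbb 1\{\xi>t\}]=\frac4{3\pi}\sin^3\phi=w(t)$, and $(\mu_1-\mu_0)([t,2])=\frac1\pi\sin\phi\,(1+\cos\phi)$.

Equations (3) and (5) make sense for any nondecreasing, 1-Lipschitz $\varphi(\cdot,a)$ and $\psi$, that is, for the proximal maps of any closed convex functions.

**Lemma 11.** *Suppose such maps satisfy (3) and (5) with $s>0$, and that $\bar\varphi(a)=\mathbb E_Z\,\varphi(c+sZ,a)$ is not constant. Then the program has a smoothing whose members reveal $\mathcal C$.*

*Proof.* Keep $b,c,\sigma,\rho$. Choose $\psi_j\to\psi$ with $\psi_j-\mathrm{id}$ bounded, $\mathbb E\psi_j(b+\sigma\xi)=0$, and $\psi_j'$ uniformly continuous, less than $1$ and bounded away from $0$. The last two equations in (3) define $\omega_j\to\omega$ and $s_j\to s$. Put $\tau_j=\rho\omega_j/(1-\omega_j)$.

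Let $\tilde\varphi_j\to\varphi$ be mollifications, and put
$$\varphi_j(t,a)=(1-\epsilon_j)\tilde\varphi_j(t,a)+\epsilon_j\nu_jt+u_j\bar\varphi(a)+v_j.$$
If $\epsilon_j\to0$ slowly enough, some $\nu_j\to\omega$ gives $\mathbb E\varphi_j'=\omega_j$. Since $\bar\varphi$ is not constant, some $u_j\to0$ gives the required variance. Finally, some $v_j\to0$ gives the mean $c$.

The formulas $f_j'=(\varphi_j^{-1}-\mathrm{id})/\rho$ and $h_j'=(\psi_j^{-1}-\mathrm{id})/\tau_j$ define regular programs that satisfy (3). The strict inequality (5) persists for large $j$, so Theorem 2 applies. ∎

*Proof of Theorem 3, part 1.* Rescaling $L$ turns the box into $[0,2R]$, for any $R>0$, without changing $\lambda$. Take $b=0$ and $\sigma=1$. The map $\psi$ is soft thresholding at $\tau$. By (11), the second line of (3) says
$$\omega=\int_{-\tau}^\tau w,\qquad\omega^2(1+s^2)=\mathbb E\min(\xi^2,\tau^2).$$
This determines $\tau$ and $s$ from $\omega$. As $\omega\to0$, we get $\tau/\omega\to3\pi/8$, $s^2\to(3\pi/8)^2-1>0$ and $\mathbb E\psi^2\to1$.

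Choose $\lambda$ by $\rho\lambda\sqrt n=R-c$. Then $\varphi(c+sZ,a)$ is the projection onto $[0,2R]$ of $R+sZ$ for an edge, and of $2c-R+sZ$ for a non-edge. Consider the continuous map
$$(c,\omega,R)\mapsto\Big(\mathbb E\varphi,\ \mathbb E\varphi',\ R\sqrt{\mathbb E\psi^2/\operatorname{Var}\varphi}\Big)$$
on $[0,1]\times[q/2,2q]\times[\frac1{2\sqrt q},\frac2{\sqrt q}]$. Up to errors $e^{-\Omega(1/q)}$,
$$\mathbb E\varphi=qR,\qquad\mathbb E\varphi'=q,\qquad\operatorname{Var}\varphi=qs^2+q(1-q)R^2.$$
For small $q$ the map therefore sends the box into itself, and Brouwer's theorem gives a solution of (3). It has $\omega\sim q$, $R\sim q^{-1/2}$ and $\rho\to3\pi/8$. This gives the stated $\lambda$.

By (11), $\Lambda(1)=1-(3/4+o(1))\omega$, so $\sqrt x\,m_1\to1/4$. With $\sqrt x=r\sqrt q$ and $r>3/4$, we have $m_1\le(1/3+o(1))R$. Hence $\ell(m_1)=p(R+m_1)+o(1)$, and $\sqrt x\,\ell(m_1)\to p(r+1/4)>1$. So (5) holds for small $q$, and Lemma 11 applies. ∎

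*Proof of Theorem 3, part 2, and Theorem 1, part 2.* Here $\varphi(t,1)=t+\rho$ and $\varphi(t,0)=0$, so $\omega=q$. Put $N=(t_0-\xi)_+$. After rescaling $L$, take $\sigma=1$ and $\psi(b+\xi)=\xi+N-\mathbb EN$. By (11), $\mathbb E\,\xi N=-q$.

With $R=c+\rho$, equations (3) reduce to $c=qR$, $q^2s^2=\operatorname{Var}N-q^2>0$, and
$$q^2R^2=q-\operatorname{Var}N=\mathbb E(t_0-\xi)_+\,\mathbb E(\xi-t_0)_+.$$
Let $I_0$ be the numerator of $\kappa(q)$. Then $\Lambda(1)=1-I_0$, $\sqrt x\,m_1=1-I_0/q$ and $\ell(m)=(1-q)R+m$. So (5) reads $\sqrt x>I_0/(qR)=\kappa(q)$, and Lemma 11 applies.

For $q=1/2$ we have $t_0=0$, $I_0=\frac12-\frac2{3\pi}$ and $qR=\frac4{3\pi}$. As $q\to0$ we have $t_0\to-2$, so $I_0\sim3q/8$ and $\operatorname{Var}N=o(q)$. This gives both stated values. Since $y=(1-q)/q$, it also proves part 2 of Theorem 1. ∎

*Proof of Theorem 1, part 3.* Put $z(a)=(P(a)/Q(a)-1)/\sqrt y$. For small $\epsilon>0$, take $b=c=0$, $\sigma=\rho=\tau=1$, $s=\epsilon$, and
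$$2\psi(t)=t+\epsilon(\min(t^2,4)-1),\qquad2\varphi(t,a)=t+z(a)\big(\sqrt{1-\epsilon^4}+\epsilon t\big).$$
These maps are nondecreasing and 1-Lipschitz, and they satisfy (3). Inequality (5) becomes
$$\sqrt{xy(1-\epsilon^4)}+\epsilon^2\sqrt y>1.$$
For small $\epsilon$ this holds at $xy=1$, and hence for some $x<1/y$. Apply Lemma 11. ∎

## 8. PROOFS FOR FAILURE

*Proof of Theorem 2, part 3.* Let $G(t)=g(\psi(b+t))$. By Lemmas 5, 7 and 10, the off-diagonal part of $g[\hat L]$ is a linear combination of $J$, $X$ and $Y_G$. By (10), the entries of $X$ are a fixed function of the labels and the entries of $Y$.

Apply Lemma 6 to all linear combinations of $Y$ and $Y_G$. The limit law of the label and these two entries is $Q\otimes N(0,\Sigma)$ for a random pair, and $P\otimes N(v,\Sigma)$ for a random pair in $\mathcal C$. The covariance $\Sigma$ is the same in both, and $v=(\operatorname{av}Y,\operatorname{av}Y_G)$.

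Every linear combination of $Y$ and $Y_G$ equals $Y_H$ for some filter $H$. If $|Y_H|_0=0$, Lemma 7 shows that $H$ is affine on $[-2\sigma,2\sigma]$. Since $|\theta|\le1$, the measure $\mu_\theta$ is supported on $[-2,2]$, and Lemma 7 then gives $\operatorname{av}(Y_H)=0$.

So $v$ is orthogonal to the kernel of $\Sigma$, and the second law is absolutely continuous with respect to the first. A nonnegative function with mean zero under the first law therefore has mean zero under the second. ∎

*Proof of Theorem 1, part 1.* Suppose first that all the $f(\cdot,a)$ have the same minimizer $c$. The proof of Lemma 10 then applies with $L=cJ$. The off-diagonal entries of $g[\hat L]$ tend to the same constant inside and outside $\mathcal C$, so nothing is revealed.

Otherwise, suppose the program reveals $\mathcal C$. By Theorem 2, $|\theta|>1$. Replacing $L$ by $-L$ if necessary, assume $\theta>1$.

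The variable $\varphi(c+sZ,a)-c-\omega sZ$ has mean zero and variance $(1-\omega)^2\sigma^2$ under $Q$, and mean $\ell(0)$ under $P$. By Cauchy–Schwarz,

$$\ell(0)\le(1-\omega)\sigma\sqrt y. \tag{12}$$

Let $g$ be $C^1$ and nondecreasing, with $\mathbb Eg(\xi)=0$ and $\mathbb E\,\xi g(\xi)>0$. By (9), $\int g\,d\mu_\theta\ge\int g\,d\mu_1$. Since $3/(4-2t)>3/8$ on $(-2,2)$, identity (11) gives

$$\int g\,d\mu_\theta>\tfrac38\,\mathbb E\,\xi g(\xi). \tag{13}$$

*Case $m\le0$.* Apply (13) to $g(t)=\psi(b+\sigma t)$. Since $\ell$ is increasing,
$$\sqrt x\,\ell(0)\ge\sqrt x\,\ell(m)=\Lambda(\theta)>\tfrac38(1-\omega)\sigma.$$

*Case $m>0$.* Apply (13) to $g(t)=\sigma t-\psi(b+\sigma t)$. This gives $\sigma\theta-\Lambda(\theta)>\frac38\omega\sigma$. By (4), the left side equals $\omega(\sigma\theta-\sqrt x\,m)$. Since $\ell(m)-m$ is decreasing, (4) also gives
$$\sqrt x\,\ell(0)\ge\sqrt x\,(\ell(m)-m)=(1-\omega)(\sigma\theta-\sqrt x\,m)>\tfrac38(1-\omega)\sigma.$$

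In both cases, (12) yields $\sqrt{xy}>3/8$. ∎
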